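# Ratio Safeguards in Proximal Multiplier Methods: Convergence, Exponential Delay, and Cycling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some implementations of multiplier methods confine the ratio of each new inequality multiplier to its predecessor to an interval $[\theta,\Theta]$, where $0<\theta<1<\Theta$. Eckstein and Silva advised against the lower limit, or *floor*, as a threat to convergence. We study both limits on convex problems, for a class of penalties containing the classical one and the log-quadratic and neural double regularizations with $\mu>1$. With exact subproblem solutions and a constant penalty parameter, it is the upper limit, or *ceiling*, that does the damage. A floor alone preserves convergence for every $\theta<1$, even for solvable monotone inclusions under a standard domain condition. Adding any finite ceiling makes the primal-dual method cycle, from a suitable start, on some strongly convex quadratic program. Under Slater's condition, the pure dual method with both limits still converges in objective value and feasibility. However, it can need exponentially many iterations on isotonic regression problems that take polynomially many without the ceiling. For arbitrary penalty parameters bounded away from zero, a floor alone is safe below an explicit threshold, even with relative errors, and can fail when $\theta$ is close to 1.

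## 1 Introduction and motivation

Double regularizations [3, 18] lead to multiplier methods with smooth subproblems and strictly positive multipliers. In floating point, this positivity is soon lost, because the multiplier of an inactive constraint tends to zero at least quadratically. There are two natural responses:

- Switch to the classical quadratic penalty once a multiplier is tiny, as Eckstein and Silva do in [9].

- Limit the change of the multiplier. If $y_i^k$ is its current value and $\lambda_i^k$ is the value proposed by the usual formula, set
$$y_i^{k+1}=\operatorname{mid}\{\theta y_i^k,\ \lambda_i^k,\ \Theta y_i^k\},\qquad 0<\theta<1<\Theta\le\infty, \tag{1}$$
where "mid" is the median. The symmetric version $\Theta=1/\theta$ is used in the penalty/barrier multiplier method [5] and in PENNON [13].

Referring to [5, 6], Eckstein and Silva [9, Section 4.1] recommend against limiting the decrease of the multipliers, on the grounds that it can interfere with convergence. They give no proof or example. This paper asks whether (1) really does interfere, and if so, which of its two limits is responsible.

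We know of no earlier answer. The established theory of safeguards concerns projection of the multipliers onto a fixed box [2, 6], or onto a box that expands with the penalty parameter [7]. It obtains global convergence by increasing that parameter without bound whenever progress stalls. The proximal theory [17, 3, 18, 9] allows a constant parameter, but rests on Fejér monotonicity, which (1) can destroy.

Our results hold for every multiplier formula satisfying Assumption 2.1 below. For exact subproblem solutions and a constant penalty parameter, they are as follows:

- A floor alone is harmless. For every $\theta<1$, the method converges on solvable monotone inclusions whose domain meets the interior of the constraint set, with an $O(k^{-1/2})$ last-iterate residual. Convergence is linear under strong monotonicity (Theorem 2.6).

- With both limits, the pure dual method converges in objective value and feasibility under Slater's condition (Theorem 3.1). But with $\Theta=1/\theta$, it can need $2^{m-1}$ iterations to reach accuracy of order $1/m$ on an isotonic regression problem with $m$ constraints. Without the ceiling, $O(m^4\log m)$ iterations suffice. Every finite ceiling gives a similar exponential bound (Theorem 4.1).

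- For every $\theta$ and every finite $\Theta$, the primal-dual method has a periodic orbit of infeasible points on some strongly convex quadratic program (Theorem 4.4).

Section 2 treats the floor, including varying penalty parameters and the relative error criterion of [9]. Section 3 turns to convex programming, and Section 4 constructs the two bad examples. Appendix A verifies Assumption 2.1 for four standard penalties.

## 2 Analysis of the floor using monotone operators

Consider the inclusion
$$0\in T(z)+N_B(z),\qquad B=\mathbb R^p\times\mathbb R^m_+,$$
where $T$ is maximal monotone and $N_B$ is the normal cone map of $B$. Throughout this section, we assume that $\operatorname{dom}T\cap\operatorname{int}B\neq\emptyset$ and that the solution set $S$ is nonempty. We write $z=(x,y)$, and call the coordinates of $x$ *free*.

We describe a regularization by its *multiplier formula* $Y(u,y)$. For a double regularization component $\widetilde d$ with factor $\mu$, the value $\lambda=Y(u,y)$ solves $\nabla_1\widetilde d(\lambda,y)=(\mu+1)u$. The factor $\mu+1$ only rescales the stepsizes of [9].

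**Assumption 2.1** *The function $Y:\mathbb R\times(0,\infty)\to[0,\infty)$ is continuous and nondecreasing in each argument, and $Y(0,y)=y$. There is a $\gamma\in(0,1]$ such that, whenever $\lambda=Y(u,y)$ and $\lambda'=Y(u',y')$, the differences $\delta\lambda=\lambda-\lambda'$, $\delta u=u-u'$, $\delta y=y-y'$ satisfy*
$$2\,\delta\lambda\,\delta u\ \ge\ (\delta\lambda)^2-(\delta y)^2+\gamma(\delta\lambda-\delta y)^2. \tag{2}$$

This assumption is in force for the rest of the paper. It holds for the classical formula $\max\{0,y+u\}$ with $\gamma=1$, and for the log-quadratic and neural formulas with any $\mu>1$ and $\gamma=(\mu-1)/(\mu+1)$. It also holds for the quadratic-logarithmic penalty of [5], with its parameters taken proportional to the multipliers. It does not cover the exponential formula $ye^u$.

Inequality (2) is a two-point strengthening of [9, Lemma 2.1], which reappears as (3) below.

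**Lemma 2.2** *Let $\lambda=Y(u,y)$. For all $w\ge0$,*
$$2(\lambda-w)u\ge(\lambda-w)^2-(y-w)^2+\gamma(\lambda-y)^2. \tag{3}$$
*In particular,*
$$u\le\lambda-y,\qquad 2\lambda u\ge\lambda^2-y^2. \tag{4}$$
*Moreover, $\lambda-y$ has the sign of $u$, and*
$$|\lambda-y|\le2|u|,\qquad |\lambda-y-u|\le\frac{u^2}{2y},\qquad \lambda\le\frac{y^2}{y+|u|}\ \text{ if }u\le0. \tag{5}$$

*Proof.* For $w>0$, take $(u',y')=(0,w)$ in (2); the case $w=0$ follows by continuity. Letting $w\to\infty$ and setting $w=0$ give (4). Thus $y+u\le\lambda\le u+\sqrt{u^2+y^2}$, which implies the remaining claims. □

For vectors $u$ and $z\in\operatorname{int}B$, let $Z(u,z)$ have components $z_i+u_i$ in the free coordinates and $Y(u_i,z_i)$ in the others. In a free coordinate, (2) and (3) are identities when $\gamma=1$, for every real $w$. Both inequalities may therefore be summed over all coordinates.

**Algorithm 2.3 Safeguarded Proximal Method (SPM)**

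1. **Initialization:** *Choose $0<\theta<1<\Theta\le\infty$, $c>0$, and $z^0\in\operatorname{int}B$.*

2. **Iteration:** *For $k=0,1,\dots$, given $z^k=(x^k,y^k)$:*

   (a) *Choose $\alpha_k\ge c$.*

   (b) *Find $\hat z^k=(\hat x^k,\lambda^k)$ and $v^k\in T(\hat z^k)$ with $\hat z^k=Z(-\alpha_kv^k,z^k)$.*

   (c) *Set $x^{k+1}=\hat x^k$, and define $y^{k+1}$ by (1).* □

The point $\hat z^k$ exists and is unique. Indeed, the inverse of $Z(\cdot,z^k)$ is maximal monotone, is strongly monotone by (2), and has domain containing $\operatorname{int}B$ by (4) and (5). Its sum with $\alpha_kT$ is then maximal [16] and strongly monotone, so it has exactly one zero.

We call $G^k=z^k-\hat z^k$ the *residual*.

**Lemma 2.4** *Suppose that $\alpha_k\equiv\alpha$ and that $\alpha T$ is strongly monotone with modulus $\nu\ge0$, where $\nu=0$ means plain monotonicity. For all $j,k$ and all $z^*\in S$,*
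$$2\langle G^k-G^j,z^k-z^j\rangle\ge(1+\gamma)\|G^k-G^j\|^2, \tag{6}$$
$$2\langle G^k,z^k-z^*\rangle\ge(1+\gamma)\|G^k\|^2+2\nu\|\hat z^k-z^*\|^2. \tag{7}$$

*Proof.* Let $u^k=-\alpha v^k$. Summing (2) over the coordinates and substituting $\hat z=z-G$ gives
$$2\langle\hat z^k-\hat z^j,u^k-u^j\rangle\ge(1+\gamma)\|G^k-G^j\|^2-2\langle G^k-G^j,z^k-z^j\rangle. \tag{8}$$
The left side is nonpositive by monotonicity, proving (6). For (7), sum (3) with $w=z_i^*$, and use $\langle\hat z^k-z^*,u^k\rangle\le-\nu\|\hat z^k-z^*\|^2$. This last inequality holds because $v^k\in(T+N_B)(\hat z^k)$. □

The next lemma repeats the argument of [9, Lemmas 2.4 and 2.5] in the form we need.

**Lemma 2.5** *Let $\alpha_k\ge c$, $v^k\in T(\widetilde z^k)$, and $\hat z^k=Z(-\alpha_kv^k,z^k)$. If $z^k$, $\hat z^k$, and $\widetilde z^k$ all tend to $\bar z$ along a subsequence, then $\bar z\in S$.*

*Proof.* We work along the subsequence. In the free coordinates, $v_i^k\to0$. In the others, (4) gives $\liminf v_i^k\ge0$, and also $v_i^k\to0$ if $\bar z_i>0$.

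Choose $w\in\operatorname{dom}T\cap\operatorname{int}B$ and $t\in T(w)$. Then $\langle\widetilde z^k-w,v^k-t\rangle\ge0$. In each constrained coordinate with $\bar z_i=0$, we have $\widetilde z_i^k-w_i\to-w_i<0$, so $v_i^k$ must be bounded above. Hence $\{v^k\}$ is bounded. Any limit point $\bar v$ satisfies $\bar v\in T(\bar z)$ and $-\bar v\in N_B(\bar z)$. □

The floor may push an iterate away from $S$. The key observation is that it then lowers a second quantity by enough to compensate.

**Theorem 2.6** *Let $\Theta=\infty$, $\alpha_k\equiv\alpha$, and $\theta\in(0,1)$, and put $\tau=1-\theta$. Then the SPM converges to a point of $S$, and for every $z^*\in S$,*
$$\|G^k\|^2\le\frac{5\|z^0-z^*\|^2}{\gamma\tau^3(k+1)}. \tag{9}$$
*If $\alpha T$ is strongly monotone with modulus $\nu>0$, then*
$$\|z^k-z^*\|^2+\|G^k\|^2\le\frac5{\tau^2}\Big(1-\min\Big\{\nu,\frac{\gamma\tau^2}3\Big\}\Big)^k\|z^0-z^*\|^2. \tag{10}$$

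*Proof.* Let $\Pi$ be the projection onto $\{0\}\times\mathbb R^m_+$. The correction made by the floor, and the resulting step, are
$$c^k=z^{k+1}-\hat z^k=\Pi(G^k-\tau z^k),\qquad s^k=z^k-z^{k+1}=G^k-c^k.$$
If $c_i^k>0$, then $s_i^k=\tau z_i^k$. In that case also $c_i^k\le\theta G_i^k$, since $G_i^k\le z_i^k$. Defining $E_k=\|G^k\|^2-\|c^k\|^2$, we obtain
$$\langle c^k,s^k\rangle=\tau\langle c^k,z^k\rangle\ge0,\qquad\|s^k\|\le\|G^k\|,\qquad\tau\|G^k\|^2\le E_k\le\|G^k\|^2. \tag{11}$$

Let $\Delta=G^{k+1}-G^k$. By (6), $2\langle s^k,\Delta\rangle+\|\Delta\|^2\le0$, so
$$\|G^{k+1}\|^2-\|G^k\|^2\le2\langle c^k,\Delta\rangle.$$
The function $\|\Pi(\cdot)\|^2$ is convex with gradient $2\Pi$, so
$$\|c^{k+1}\|^2-\|c^k\|^2\ge2\langle c^k,\Delta+\tau s^k\rangle.$$
Subtracting and using (11),
$$E_{k+1}\le E_k-2\tau^2\langle c^k,z^k\rangle. \tag{12}$$

Next, (7), (11), and $\langle c^k,z^*\rangle\ge0$ give
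$$\begin{aligned}\|z^{k+1}-z^*\|^2-\|z^k-z^*\|^2&=-2\langle G^k,z^k-z^*\rangle+2\langle c^k,z^k-z^*\rangle+\|s^k\|^2\\&\le-\gamma\|G^k\|^2-2\nu\|\hat z^k-z^*\|^2+2\langle c^k,z^k\rangle.\end{aligned}$$
The last term cancels against (12). Thus $V_k=\|z^k-z^*\|^2+E_k/\tau^2$ satisfies
$$V_{k+1}\le V_k-\gamma\|G^k\|^2-2\nu\|\hat z^k-z^*\|^2. \tag{13}$$

It follows that $\{z^k\}$ is bounded and $G^k\to0$. By Lemma 2.5, $\{z^k\}$ has a limit point in $S$. With that point as $z^*$, the nonincreasing sequence $V_k$ has a subsequence tending to zero, so $z^k\to z^*$.

For any $z^*\in S$, (7) gives $\|G^0\|\le2\|z^0-z^*\|$, and so $V_0\le5\|z^0-z^*\|^2/\tau^2$. Since $E_k$ is nonincreasing,
$$(k+1)\tau\|G^k\|^2\le\sum_{j=0}^kE_j\le\sum_{j=0}^k\|G^j\|^2\le V_0/\gamma,$$
which proves (9). Finally, (10) follows from (13) and
$$\|z^k-z^*\|^2+\|G^k\|^2\le V_k\le2\|\hat z^k-z^*\|^2+3\|G^k\|^2/\tau^2.\qquad\square$$

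The iteration in Theorem 2.6 can be written as $z^{k+1}=\theta z^k+\tau\operatorname{proj}_B(z^k-G^k/\tau)$. This is a relaxed forward-backward step of length $1/\tau$. The enlarged stepsize range of [11, 4] would require $1/\tau<2(1+\gamma)$, which excludes $\theta$ near 1. The quantity $E_k$ is a multiple of a regularized gap function [10]. Adding such a function to the squared distance is an idea from the analysis of continuous-time flows; see, for example, [1].

### 2.1 Varying stepsizes and inexact subproblems

In our scaling, the error criterion of [9] replaces step 2(b) by the following. For fixed $\sigma\in[0,1)$ and $\zeta\ge0$, find $\widetilde z^k\in B$ and $v^k\in T(\widetilde z^k)$ such that $\hat z^k=Z(-\alpha_kv^k,z^k)$ satisfies
$$2\alpha_k\langle\widetilde z^k-\hat z^k,v^k\rangle\le\sigma\gamma\|G^k\|^2,\qquad\|\widetilde z^k-\hat z^k\|\le\zeta\|G^k\|. \tag{14}$$

**Proposition 2.7** *If $\Theta=\infty$ and $\theta^2/(1-\theta^2)<(1-\sigma)\gamma$, then the SPM with (14) converges to a point of $S$ for arbitrary stepsizes $\alpha_k\ge c$.*

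*Proof.* Let $z^*=(x^*,y^*)\in S$. Summing (3), and using (14) and $\langle\widetilde z^k-z^*,v^k\rangle\ge0$, gives
$$\|\hat z^k-z^*\|^2\le\|z^k-z^*\|^2-(1-\sigma)\gamma\|G^k\|^2.$$
In a coordinate where $\lambda<\theta y$, the floor increases the squared distance by
$$(\theta y-y^*)^2-(\lambda-y^*)^2\le\theta^2y^2-\lambda^2=\frac{\theta^2(y-\lambda)^2-(\theta^2y-\lambda)^2}{1-\theta^2}.$$
The total increase is at most $\theta^2\|G^k\|^2/(1-\theta^2)$. Hence $\{z^k\}$ is Fejér monotone with respect to $S$, and $G^k\to0$. By (14) and Lemma 2.5, it has a limit point in $S$, to which it must converge. □

For exact steps and $\mu=2$, this covers every $\theta<1/2$. Some restriction on $\theta$ is necessary when the stepsizes oscillate.

**Proposition 2.8** *Let $p=m=1$ and $T(x,y)=(y-1,-x)$, so that $S=\{(0,1)\}$. Let $\Theta=\infty$. For every $\theta$ sufficiently close to 1, there is a run of the exact SPM, using only two stepsize values, that does not converge to the solution.*

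*Proof.* Write $\omega=(x,y-1)$. A step solves $\hat x=x-\alpha(\lambda-1)$ and $\lambda=Y(\alpha\hat x,y)$.

For $\omega=(0,\frac12)$ and $\alpha=1$, these equations force $\hat x\ne0$, and $\hat x$ does not depend on $\theta$. For $\theta$ near 1, the next iterate therefore satisfies $\|\omega^+\|^2\ge\hat x^2+(\frac32\theta-1)^2>\frac14$. The step is continuous by (6), so it maps some disc $\mathcal D$ centered at $(0,\frac12)$ into $\{\|\omega\|>\frac12\}$.

Start with $\|\omega^0\|\ge\frac12$. Use $\alpha_k=1$ when $\omega^k\in\mathcal D$, and a small $\alpha_k=c$ otherwise. By (7), $\|(\hat x,\lambda-1)\|\le\|\omega\|$, so by (5) a small step has length at most $2c\|\omega\|$. When $\|\omega\|\le\frac12$ and $c$ is small, the floor is inactive, and (5) shows that the step is a rotation through the angle $c$, up to an error $O(c^2)$.

Suppose that $k$ is the last index with $\|\omega^k\|\ge\frac12$. Then no iterate from $k$ onward lies in $\mathcal D$, and $\|\omega^{k+1}\|\ge\frac12-c$. The next $\lceil2\pi/c\rceil$ iterates follow the entire circle of radius $\frac12$ to within $O(c)$. For small $c$, one of them lies in $\mathcal D$, a contradiction. □

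## 3 Application to convex programming

Consider
$$\min f(x)\quad\text{subject to}\quad e(x)=0,\quad g(x)\le0, \tag{15}$$
where $f,g_1,\dots,g_m$ are differentiable convex functions and $e$ is affine. Its Lagrangian is $L(x,w,y)=f(x)+\langle w,e(x)\rangle+\langle y,g(x)\rangle$. As in [17], there are two ways to apply the SPM. In both, $Y$ acts componentwise, $\alpha_k$ is the penalty parameter, and $y^{k+1}$ is given by (1).

Taking $T$ to be the saddle-point operator of $L$, with $(x,w)$ free, gives the *primal-dual method*
$$\begin{aligned}x^{k+1}&=x^k-\alpha_k\nabla_xL(x^{k+1},w^{k+1},\lambda^k),\\ w^{k+1}&=w^k+\alpha_ke(x^{k+1}),\\ \lambda^k&=Y(\alpha_kg(x^{k+1}),y^k).\end{aligned} \tag{16}$$

For the *pure dual method*, we take (15) without equalities. The point $x^k$ minimizes the augmented Lagrangian $f(x)+\alpha_k^{-1}\sum_i\int_0^{\alpha_kg_i(x)}Y(u,y_i^k)\,du$. Equivalently,
$$\nabla_xL(x^k,\lambda^k)=0,\qquad\lambda^k=Y(\alpha_kg(x^k),y^k). \tag{17}$$
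Let $\Phi(\lambda)=-\inf_xL(x,\lambda)$ for $\lambda\ge0$, and $\Phi=+\infty$ elsewhere. Then $-g(x^k)\in\partial\Phi(\lambda^k)$, so (17) is the SPM for $T=\partial\Phi$ and $p=0$, with $G^k=y^k-\lambda^k$.

Section 2 covers both methods when $\Theta=\infty$ and its standing assumptions hold. The pure dual method also has a descent property that survives a ceiling.

**Theorem 3.1** *Suppose that (15) has no equalities, has a finite optimal value $f^*$, and has a point with $g(x)<0$. Let $0<\theta<1<\Theta\le\infty$, let $\{\alpha_k\}$ be nondecreasing, and suppose that each subproblem (17) has a solution. Then $\{y^k\}$ and $\{\lambda^k\}$ are bounded,*
$$f(x^k)\to f^*,\qquad\limsup_{k\to\infty}\,\max_ig_i(x^k)\le0,$$
*and every limit point of $\{\lambda^k\}$ is a dual solution. If $\{\alpha_k\}$ is bounded, then also $y^k-\lambda^k\to0$.*

*Proof.* For $s>0$, let $Y^{-1}(s,y)=\min\{u\mid Y(u,y)=s\}$, and define
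$$D(\lambda,y)=\sum_i\int_{y_i}^{\lambda_i}Y^{-1}(s,y_i)\,ds.$$
The function $D(\cdot,y^k)$ is convex and nonnegative on $\mathbb R^m_+$, with subgradient $\alpha_kg(x^k)$ at $\lambda^k$. Therefore $\lambda^k$ minimizes $\Phi+D(\cdot,y^k)/\alpha_k$. Denote the minimum by $M_k$.

The quantity $Y^{-1}(s,y)$ is nonincreasing in $y$. By Lemma 2.2, it has the sign of $s-y$ and magnitude at least $|s-y|/2$. Each $y_i^{k+1}$ lies between $y_i^k$ and $\lambda_i^k$, and splitting the integral there gives
$$D(\lambda^k,y^k)\ge\tfrac14\|y^{k+1}-y^k\|^2+D(\lambda^k,y^{k+1}).$$
Since $\alpha_{k+1}\ge\alpha_k$, we conclude that
$$M_{k+1}\le M_k-\frac{\|y^{k+1}-y^k\|^2}{4\alpha_k},\qquad M_k\ge\Phi(\lambda^k)\ge-f^*. \tag{18}$$
By Slater's condition, $\Phi$ has bounded level sets and a minimizer $y^*$ with $\Phi(y^*)=-f^*$. Thus $\{\lambda^k\}$ is bounded. So is $\{y^k\}$, because $y_i^{k+1}\le\max\{y_i^k,\lambda_i^k\}$.

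We claim that $G^k/\alpha_k\to0$. This is immediate if $\alpha_k\to\infty$, so suppose that $\{\alpha_k\}$ is bounded. Then (18) gives $y^{k+1}-y^k\to0$. By (1),
$$|y_i^{k+1}-y_i^k|\ge\min\{|G_i^k|,\ (1-\theta)y_i^k,\ (\Theta-1)y_i^k\}.$$
Hence every limit point $(\bar y,\bar G)$ of $\{(y^k,G^k)\}$ has $\bar y_i\bar G_i=0$ for all $i$.

Let $u^k=\alpha_kg(x^k)$ and $j<k$. Monotonicity of $\partial\Phi$, followed by (3), gives
$$2\langle\lambda^k-\lambda^j,u^k-u^j\rangle\le2(\alpha_k-\alpha_j)\langle\lambda^k-\lambda^j,g(x^j)\rangle\le\frac{\alpha_k-\alpha_j}{\alpha_j}\|y^j-\lambda^k\|^2.$$
Inequality (8) uses only (2), so it still applies. Thus, as $j,k\to\infty$,
$$\|G^k-G^j\|^2\le2\langle G^k-G^j,y^k-y^j\rangle+o(1). \tag{19}$$
This implies $G^{k+1}-G^k\to0$. It also implies that two limit points whose vectors $\bar y$ have the same support have the same $\bar G$, since the inner product then vanishes in the limit. So $\{G^k\}$ is bounded, has finitely many limit points, and has increments tending to zero. It therefore converges to some $\bar G$.

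If $\bar G_i\ne0$, then $y_i^k\to0$, and $\lambda_i^k\ge0$ forces $\bar G_i<0$. But then the positive sequence $y_i^k$ is eventually increasing, a contradiction. Hence $G^k\to0$, and the claim holds.

By (4), $g(x^k)\le-G^k/\alpha_k$ and $2\alpha_k\langle\lambda^k,g(x^k)\rangle\ge\|\lambda^k\|^2-\|y^k\|^2$. These give asymptotic feasibility and $\langle\lambda^k,g(x^k)\rangle\to0$. Finally,
$$f^*-\langle y^*,g(x^k)\rangle\le f(x^k)=-\Phi(\lambda^k)-\langle\lambda^k,g(x^k)\rangle\le f^*+o(1).$$
Therefore $f(x^k)\to f^*$ and $\Phi(\lambda^k)\to-f^*$. Lower semicontinuity of $\Phi$ completes the proof. □

Counting limit points face by face is a device from the convergence theory of affine-scaling methods; see [8].

## 4 Worst-case effects of the ceiling

Both examples in this section exploit a mechanism resembling integrator windup in control. While a constraint is satisfied, its multiplier decays geometrically. Once the constraint is violated, the ceiling makes the time needed for recovery proportional to the time spent decaying.

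### 4.1 Exponential delay in the pure dual method

Fix $\alpha>0$, $\theta\in(0,1)$, and $m\ge2$, and let $\ell=(m+1)^2$. Consider the isotonic regression problem
$$\min_{x\in\mathbb R^{m+1}}5\alpha\ell\,\|x-\bar x\|^2\quad\text{subject to}\quad g_i(x)=x_i-x_{i+1}\le0,\quad i=1,\dots,m, \tag{20}$$
whose data form a ramp with one outlier:
$$\bar x=\frac1{\alpha\theta}\,(2+\ell,\ 4,\ 6,\ \dots,\ 2m+2).$$
Its dual is a tridiagonal chain, as in the classical lower bounds for first-order methods [15]. Here each link of the chain multiplies the elapsed time by a constant.

**Theorem 4.1** *Apply the pure dual method to (20) with $\alpha_k\equiv\alpha$, floor $\theta$, and $y^0=(1,\dots,1)$.*

1. *If $\Theta<\infty$ and $\kappa=\log(1/\theta)/\log\Theta$, then $\alpha\max_ig_i(x^k)\ge1/m$ for every $k<(1+\kappa)^{m-1}$.*

2. *If $\Theta=\infty$ and $\varepsilon\in(0,1)$, then $\alpha\max_ig_i(x^k)\le\varepsilon$ and $\|y^k-y^*\|\le\varepsilon$ after $O(m^4\log(m/\varepsilon))$ iterations. Here $y^*$ is the dual solution, and the constant depends only on $\gamma$ and $\theta$.*

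*Proof.* Put $\eta=1/(10\ell)$ and $\beta=1/(\eta\theta)$. Eliminating $x^k$ from (17) shows that $u^k=\alpha g(x^k)$ satisfies
$$u_i^k=\eta(\lambda_{i-1}^k-2\lambda_i^k+\lambda_{i+1}^k)-2/\theta, \tag{21}$$
with the conventions $\lambda_0^k=\beta\ell$ and $\lambda_{m+1}^k=0$. The right side vanishes at $y_i^*=\beta(m+1-i)^2$, which is therefore the dual solution.

By induction, all components of $y^k$ and $\lambda^k$ are at most $\beta\ell$. Indeed, if the largest $\lambda_i^k$ exceeded $\beta\ell$, then (21) would give $u_i^k<0$, and hence $\lambda_i^k\le y_i^k\le\beta\ell$. It follows that $u_i^k\le2\ell/\theta$. By Lemma 2.2,
$$y_i^k\le1\quad\Longrightarrow\quad\lambda_i^k\le1+4\ell/\theta\le\beta/2. \tag{22}$$

For part 1, let $t_i$ be the first $k$ such that $y_j^k>1$ for some $j\ge i$, with $t_i=\infty$ if there is none. Then $1\le t_1\le\dots\le t_m$.

Suppose that $k<t_i$ and $j>i$. By (21) and (22), $u_j^k\le\eta\beta-2/\theta=-1/\theta$. Then (5) gives $\lambda_j^k\le\theta(y_j^k)^2\le\theta y_j^k$, so $y_j^{k+1}=\theta y_j^k$. If $t_i$ is finite, we therefore have $y_j^{t_i}=\theta^{t_i}$ for all $j>i$, and the ceiling gives
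$$y_j^k\le\theta^{t_i}\Theta^{k-t_i}\le1\qquad\text{for }t_i\le k\le(1+\kappa)t_i.$$
Thus $t_{i+1}\ge(1+\kappa)t_i$, and $t_m\ge(1+\kappa)^{m-1}$.

Now fix $k<t_m$ and let $\rho=\max_iu_i^k$. By (21), the sequence
$$\lambda_i^k-y_i^*+\frac\rho{2\eta}\,i(m+1-i),\qquad i=0,\dots,m+1,$$
is concave and vanishes at both ends, so it is nonnegative. At $i=m$, we have $y_m^*=\beta$ and $\lambda_m^k\le\beta/2$. Hence $\rho\ge\eta\beta/m\ge1/m$, proving part 1.

For part 2, $\alpha\,\partial\Phi$ is strongly monotone with modulus
$$4\eta\sin^2\frac{\pi}{2(m+1)}\ge\frac2{5\ell^2}.$$
Moreover, $\|y^0-y^*\|$ is polynomially bounded in $m$, and $u_i^k\le\|G^k\|$ by (4). The claim follows from (10). □

### 4.2 Cycling in the primal-dual method

We first find a periodic response of a single multiplier to a prescribed constraint value. We then build a quadratic program that generates this input for all time shifts of the response at once. Cycles built from roots of unity were used in a related way for the heavy-ball method in [12].

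Fix $0<\theta<1<\Theta<\infty$, and define
$$C(u,y)=\operatorname{mid}\{\theta y,Y(u,y),\Theta y\},\qquad\epsilon_0=\min\{\tfrac12,1-\theta,\Theta-1\}.$$
By Lemma 2.2, $C(u,y)-y$ has the sign of $u$, and
$$\epsilon_0\min\{y,|u|\}\le|C(u,y)-y|\le2|u|, \tag{23}$$
$$|C(u,y)-y-u|\le u^2/(2y)\qquad\text{if }2|u|\le\epsilon_0y. \tag{24}$$

For an integer $d\ge1$ and a real $W\ge1$, define the pulse
$$U_W(t)=W\psi(t)-1,\qquad\psi(t)=\cos^{2d}(t/2).$$
Let $a=a(W)\in[0,\pi)$ be its zero. Within $[0,2\pi]$, we have $-1\le U_W<0$ on $(a,2\pi-a)$, and $U_W\ge0$ elsewhere. For an integer $N\ge2$ and $h=2\pi/N$, consider the recursion
$$y_0=hW,\qquad y_{j+1}=C(u_j,y_j),\qquad u_j=hU_W(jh). \tag{25}$$

**Lemma 4.2** *Let $K=1+\log\Theta/\log\frac1{1-\epsilon_0}$, and fix $d$. There are values $W_N$ for which the solution of (25) is $N$-periodic and such that, along a subsequence of $N\to\infty$,*
$$W_N\to W>1,\qquad\max_{0\le j\le N}|y_j-\Lambda(jh)|\to0.$$
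*Here $\Lambda(2\pi)=0$ and, with $a=a(W)$,*
$$\Lambda(t)=\int_0^{\min\{t,\,2\pi-b\}}U_W(s)\,ds\qquad\text{for some }b\text{ with }a\le b\le\min\{Ka,\ 2\pi-a\}.$$

*Proof.* For $W=1$, we have $y_N<y_0$. For general $W$, as long as $jh\le a$ we have $y_j\ge hW\ge u_j\ge0$, so (23) gives
$$y_{j+1}-y_j\ge\epsilon_0u_j. \tag{26}$$
No step decreases $y_j$ by more than $2h$. Since $U_W$ decreases on $[0,\pi]$, it follows that $y_N-y_0\ge\epsilon_0\int_0^aU_W-4\pi$. This is positive at some $\overline W$ independent of $N$. By continuity, $y_N=y_0$ for some $W_N\in(1,\overline W)$.

By (23), the piecewise linear interpolants of the points $(jh,y_j)$ are uniformly Lipschitz. Pass to a subsequence along which $W_N\to W\ge1$ and the interpolants converge uniformly to a function $\Lambda\ge0$. Then $\Lambda(0)=\Lambda(2\pi)=0$, and (24) gives $\Lambda'=U_W$ wherever $\Lambda>0$.

By (26), $\Lambda>0$ on $(0,a]$. The signs of the $u_j$ show that $\Lambda$ is nonincreasing on $[a,2\pi-a]$. It is nondecreasing on $[2\pi-a,2\pi]$, and hence zero there. Thus $\{\Lambda>0\}=(0,2\pi-b)$ for some $b\in[a,2\pi-a]$, with $b=2\pi$ if $a=0$.

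It remains to bound $b$ when $b>a$. Fix $2\pi-b<t_1<t_2<2\pi-a$. There is a $\delta>0$ such that, for large $N$ and $jh\in[t_1,t_2]$, we have $u_j\le-\delta h$. On this interval, also $y_j=o(1)$. By (23), $y_j$ falls below $\delta h$ within $o(N)$ steps. After that, each step up to $t_2$ multiplies it by at most $1-\epsilon_0$.

Between $t_2$ and $2\pi$, at most $a/h+o(N)$ steps increase $y_j$, each by a factor of at most $\Theta$. Therefore
$$h\le y_N\le\delta h\,(1-\epsilon_0)^{(t_2-t_1)/h-o(N)}\,\Theta^{a/h+o(N)}.$$
Taking logarithms and letting $N\to\infty$ gives $t_2-t_1\le(K-1)a$. Hence $b\le Ka$. This excludes $a=0$, so $W>1$. □

**Lemma 4.3** *If $d$ is sufficiently large, then the function $\Lambda$ of Lemma 4.2 satisfies $\int_0^{2\pi}\Lambda(t)\cos nt\,dt<0$ for every integer $n\ge1$.*

*Proof.* Let $d\to\infty$, with $W$, $a$, and $b$ depending on $d$. We have $\psi(t)\le e^{-dt^2/4}$ on $[0,\pi]$, and $\psi(s/\sqrt d)\to e^{-s^2/4}$ for fixed $s$. The equations $W\psi(a)=1$ and $\Lambda(2\pi)=0$ give
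$$b^2\le K^2a^2\le\frac{4K^2\log W}d,\qquad W\int_0^{2\pi-b}\psi=2\pi-b. \tag{27}$$

If $a\le1/\sqrt d$, then $W=1/\psi(a)=O(1)$. Otherwise $2\pi-b\ge a>1/\sqrt d$, and the second relation in (27) gives $W=O(\sqrt d)$. In either case, the first relation yields $b\to0$. Since $\int_0^{2\pi}\psi\to0$, the second relation now yields $W\to\infty$. Consequently, $2/\sqrt d\le a\le b<\pi$ for large $d$.

By symmetry about $\pi$, the integral of $U_W(t)\sin nt$ over $[b,2\pi-b]$ vanishes. Integrating by parts twice,
$$\begin{aligned}-n^2\int_0^{2\pi}\Lambda(t)\cos nt\,dt&=n\int_0^bU_W(t)\sin nt\,dt\\&=U_W(b)(1-\cos nb)+W\int_0^b(-\psi'(t))(1-\cos nt)\,dt.\end{aligned}$$
For large $d$, the first term is at least
$$-\min\{2,n^2b^2/2\}\ge-2K^2(\log W)\min\{1,n^2/d\}.$$

The last integrand is nonnegative. There are absolute constants $c_1,c_2>0$ such that $-\psi'(t)=d\tan(t/2)\psi(t)\ge c_1\sqrt d$ on $[1/\sqrt d,2/\sqrt d]$, and $\int_1^2(1-\cos\omega s)\,ds\ge c_2\min\{1,\omega^2\}$ for all $\omega>0$. The second term is therefore at least $c_1c_2W\min\{1,n^2/d\}$. Since $W/\log W\to\infty$, the sum is positive for all $n$ once $d$ is large. □

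**Theorem 4.4** *Let $0<\theta<1<\Theta<\infty$ and $\alpha>0$. There is a problem (15) with a strongly convex quadratic objective, affine constraints, and a Slater point, on which the primal-dual method with $\alpha_k\equiv\alpha$ has a periodic orbit. Every primal iterate on this orbit is infeasible.*

*Proof.* Dividing $f$, $e$, and $g$ by $\alpha$ reduces the claim to $\alpha=1$. Fix $d$ as in Lemma 4.3, and take the periodic sequences of Lemma 4.2. With $\mathrm i=\sqrt{-1}$, put
$$\lambda_j=Y(u_j,y_j),\qquad\hat\lambda_n=\sum_{j=0}^{N-1}\lambda_j\mathrm e^{-\mathrm injh},\qquad\hat\Lambda_n=\int_0^{2\pi}\Lambda(t)\mathrm e^{-\mathrm int}\,dt.$$
By (5), $\lambda_j-y_j=O(h)$. Hence $h\hat\lambda_n\to\hat\Lambda_n$ along the subsequence, and $\operatorname{Re}\hat\Lambda_n<0$ for $n\ge1$.

Choose $\eta>0$ with $\eta|\hat\Lambda_n|<1$ for $n=1,\dots,d$, and let $s_n=1-\mathrm e^{-\mathrm inh}$. For $N>2d$, define real numbers $q_n,r_n$ by
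$$s_n+q_n+r_n/s_n+\eta h^2\hat\lambda_n=0,\qquad n=1,\dots,d. \tag{28}$$
Since $1/s_n=\frac12-\frac{\mathrm i}2\cot(nh/2)$, the imaginary and real parts give
$$\begin{aligned}r_n&=2\tan(nh/2)\big(\sin nh+\eta h^2\operatorname{Im}\hat\lambda_n\big)=nh^2\big(n+\eta\operatorname{Im}\hat\Lambda_n+o(1)\big),\\ q_n&=-\eta h^2\operatorname{Re}\hat\lambda_n-(1-\cos nh)-r_n/2=h\big(-\eta\operatorname{Re}\hat\Lambda_n+o(1)\big).\end{aligned}$$
Fix $N$ in the subsequence so large that all these numbers are positive.

By the binomial theorem, $U_{W_N}(t)=\sum_{n=0}^dA_n\cos nt$, with $A_n>0$ for $n\ge1$. For these $n$, set $\rho_n=\sqrt{\eta h^3A_n}$ and $\xi_n=hA_n/\rho_n$, so that $\rho_n=\eta h^2\xi_n$. Identifying $\mathbb C$ with $\mathbb R^2$, consider the following problem in $x\in\mathbb R\times\mathbb C^d$:
$$\begin{array}{lll}\min&\frac12x_0^2-(hA_0+\hat\lambda_0)x_0+\frac12\sum_{n=1}^dq_n|x_n|^2\\[2pt] \text{ST}&\sqrt{r_n}\,x_n=0,&n=1,\dots,d,\\[2pt] &g_l(x)=x_0+\sum_{n=1}^d\rho_n\operatorname{Re}(\mathrm e^{\mathrm inlh}x_n)\le0,\quad&l=0,\dots,N-1.\end{array}$$
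The objective is strongly convex, and $(-1,0,\dots,0)$ is a Slater point. Define an $N$-periodic sequence by
$$x_0^k=hA_0,\qquad x_n^k=\xi_n\mathrm e^{\mathrm in(k-1)h},\qquad w_n^k=\sqrt{r_n}\,x_n^k/s_n,\qquad y_l^k=y_{k+l}.$$

We check that it satisfies (16) and (1). First, $g_l(x^{k+1})=u_{k+l}$. Thus $\lambda_l^k=\lambda_{k+l}$, and (1) is exactly the recursion (25). Next, $x_n^{k+1}-x_n^k=s_nx_n^{k+1}$, which gives $w_n^{k+1}-w_n^k=\sqrt{r_n}\,x_n^{k+1}$, as required.

The $x_0$ component of $\nabla_xL$ is $hA_0-(hA_0+\hat\lambda_0)+\hat\lambda_0=0$, in agreement with $x_0^{k+1}=x_0^k$. For $n\ge1$, the inequality constraints contribute
$$\rho_n\sum_l\lambda_{k+l}\mathrm e^{-\mathrm inlh}=\rho_n\hat\lambda_n\mathrm e^{\mathrm inkh}=\eta h^2\hat\lambda_nx_n^{k+1}$$
to $\nabla_{x_n}L$. Therefore, by (28),
$$x_n^{k+1}-x_n^k+\nabla_{x_n}L(x^{k+1},w^{k+1},\lambda^k)=\big(s_n+q_n+r_n/s_n+\eta h^2\hat\lambda_n\big)x_n^{k+1}=0.$$

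The steps of the method are unique, so this is the sequence it generates from $(x^0,w^0,y^0)$. Since $|x_n^k|=\xi_n>0$, every primal iterate is infeasible. □

By Theorem 2.6, removing the ceiling restores convergence on this problem from every starting point with $y^0>0$.

### 4.3 Conclusions from the examples

The caution of [9] about floors is justified when $\theta$ is close to 1 and the penalty parameter oscillates. With exact steps and an eventually constant parameter, however, any floor is safe under the assumptions of Section 2. No finite ceiling has this property in the primal-dual method. For convex problems, these results favor keeping the lower limit in (1) and dropping the upper one.

Theorems 4.1 and 4.4 are worst-case statements for a constant penalty parameter. They do not apply to codes that increase it without bound when progress stalls, and we have not shown that the cycle attracts nearby iterates.

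Two questions remain open. One is whether the whole multiplier sequence converges in Theorem 3.1 when the ceiling is finite and the dual solution is not unique. The other is whether the convergence in Theorem 2.6 extends to all nondecreasing stepsizes.

## A The standard penalties

We verify Assumption 2.1 for each formula named in Section 2.

**The classical penalty.** The formula $Y(u,y)=\max\{0,y+u\}$ is continuous and nondecreasing, with $Y(0,y)=y$. Firm nonexpansiveness of the projection gives $\delta\lambda(\delta y+\delta u)\ge(\delta\lambda)^2$, which is (2) with $\gamma=1$.

**The log-quadratic and neural penalties.** Following [3] and [9, Appendix A], $\lambda=Y(u,y)$ is the positive solution of
$$(\mu+1)u=2v+(\mu-1)(\lambda-y), \tag{29}$$
where $2v=\lambda-y^2/\lambda$ or $2v=y\log_2(2^{\lambda/y}-1)$, respectively. Solving these last equations for $\lambda$ gives $\lambda=v+F(v,y)$, with
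$$F(v,y)=\sqrt{v^2+y^2}\qquad\text{or}\qquad F(v,y)=y\log_2\big(2^{v/y}+2^{-v/y}\big).$$

The first function is 1-Lipschitz. The second has gradient $\big(t,H(\frac{1+t}2)\big)$, where $t=\tanh((v/y)\ln2)$ and $H$ is the binary entropy in bits. It is therefore 1-Lipschitz by the known inequality [14]
$$\chi(t)=\sqrt{1-t^2}-H\big(\tfrac{1+t}2\big)\ge0.$$
To check this inequality, note that $\chi$ is even, that $\chi(0)=\chi'(0)=\chi(1)=0$, and that
$$\chi''(t)=\frac1{1-t^2}\Big(\frac1{\ln2}-\frac1{\sqrt{1-t^2}}\Big).$$
Thus $\chi$ is first convex and then concave on $[0,1]$, and is nonnegative on both pieces.

In both cases, we obtain $(\delta\lambda-\delta v)^2\le(\delta v)^2+(\delta y)^2$, that is, $2\,\delta\lambda\,\delta v\ge(\delta\lambda)^2-(\delta y)^2$. Combining this with (29) and the identity
$$2\,\delta\lambda(\delta\lambda-\delta y)=(\delta\lambda)^2-(\delta y)^2+(\delta\lambda-\delta y)^2$$
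gives (2) with $\gamma=(\mu-1)/(\mu+1)$.

Since $F_v>-1$ and $F_y>0$, the right side of (29) is increasing in $\lambda$ and decreasing in $y$. It is continuous and vanishes at $\lambda=y$. The other requirements follow.

**The quadratic-logarithmic penalty.** With its parameters proportional to the multipliers, the penalty of [5] gives
$$Y(u,y)=\begin{cases}y+u,&u\ge-y/2,\\-y^2/(4u),&u<-y/2.\end{cases}$$
This function satisfies $Y(0,y)=y$ and is continuously differentiable. At each point, its gradient is $(r^{-2},r^{-1})$ for some $r\ge1$.

Inequality (2) is equivalent to
$$|(1+\gamma)\delta\lambda-\delta u-\gamma\,\delta y|\le\sqrt{(\delta u+\gamma\,\delta y)^2+(1-\gamma^2)(\delta y)^2}.$$
For $\gamma=1/2$, this is a Lipschitz condition with respect to a norm on a convex domain. It therefore suffices to check it on each linearization $\delta u=r^2\delta\lambda-r\,\delta y$. There, (2) becomes
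$$(2r^2-\tfrac32)(\delta\lambda)^2-(2r-1)\,\delta\lambda\,\delta y+\tfrac12(\delta y)^2\ge0,$$
which holds because the discriminant is $4(1-r)\le0$.
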